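# How many mixed strategies does alternation need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In alternating online linear optimization the learner pays $(c^t+c^{t-1})^\top x^t$ at round $t$, and its regret over the $n$-action simplex can be bounded independently of the horizon $T$. We study how far this guarantee survives when the learner plays from a fixed menu of $K$ mixed strategies and the adversary sees each strategy before choosing a cost. For every fixed $n\ge2$, we prove that $\Theta(T^{(n-1)/2})$ strategies are necessary and sufficient for bounded regret. For two actions we determine the optimal regret for all $K$ and $T$, up to universal constants:
$$1+\frac{T}{K^2\,\log\bigl(2+\min\{K,\;T/K^2\}\bigr)}.$$
The logarithm in the denominator is gained by alternating between two slightly mismatched grids, as on a vernier scale. For $n\ge3$ and polynomially large regret, a gap remains between our bounds.

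## 1 Introduction

When two players take turns revising their strategies, each can achieve far smaller regret than in simultaneous play. Cevher et al. [1] proved this against an arbitrary opponent. They obtained $\tilde{\mathcal O}(T^{1/3})$ regret for $n$ actions, and $\mathcal O(\log T)$ regret for two actions and for the Euclidean ball. After the improvements of Hait et al. [2], Tao and Zheng [3] and Zhang [4] showed that the optimal regret for $n$ actions is $\Theta(\log n)$ for large $T$.

All these algorithms draw on a continuum of strategies. When moves are hidden this costs nothing, since a player can sample a pure action. In alternating play a move is public and stays in force while the opponent replies, so a sampled action is simply exploited. The mixed strategy itself has to be posted or implemented, and a player who can spend $b$ bits on describing a move has only $2^b$ strategies available. This leads to our question.

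**Q:** *How many distinct mixed strategies does a player need in order to benefit from alternation?*

### 1.1 Alternating OLO with a Finite Menu

We use the alternating *Online Linear Optimization* (OLO) protocol of [1] with one restriction. Before play starts the learner fixes a *menu* $M$, which is a finite subset of the feasibility set $\mathcal D$.

---
**Algorithm 1** Alternating OLO with a menu

1. **Input:** a menu $M\subseteq\mathcal D$, a horizon $T$, and $c^0=0$.
2. For $t=1,\dots,T$:
   - The learner picks $x^t\in M$ as a function of $c^1,\dots,c^{t-1}$.
   - The adversary sees $x^t$ and reveals a cost vector $c^t$.
   - The learner pays $(g^t)^\top x^t$, where $g^t:=c^t+c^{t-1}$.
---

The regret against $z\in\mathcal D$ after $t$ rounds is
$$\mathrm{Reg}(c^1,\dots,c^t;z):=\sum_{s=1}^t (g^s)^\top(x^s-z).$$
The *alternating regret* of an algorithm is the supremum of this quantity at $t=T$ over all $z$ and all cost sequences.

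For the simplex $\mathcal D=\Delta_n$ with costs in $[-1,1]^n$, let $V_n(K,T)$ be the infimum of the alternating regret over all menus with $|M|\le K$ and all algorithms. Both may depend on $T$, and memory and computation are unrestricted. Algorithms are deterministic, as in [1]. The protocol has perfect information, so private randomness would not help against an adaptive adversary.

### 1.2 Menus and Alternating Game-Play

Suppose that Alice has cost matrix $A$, and that she and Bob move $T$ times each, in turn. If Bob's $t$-th mixed strategy is $y^t$, then Alice's ordinary regret in the game equals her regret in Algorithm 1 on the costs $c^t=Ay^t$ [1, Section 2.2]. Our upper bounds therefore hold in every game with costs in $[-1,1]$.

Our lower bounds for the simplex hold in fixed, known games in which Bob may use any mixed strategy. For $n=2$ the game is Matching Pennies. For general $n$ it is the game whose columns are the vectors in $\{-1,1\}^n$.

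### 1.3 Our Contribution and Techniques

We give two sharp answers to **Q**.

- For every fixed $n\ge2$, the smallest menu that permits bounded regret has size $\Theta(T^{(n-1)/2})$ (Theorem 2.2). A move thus takes $\frac{n-1}{2}\log_2T+\mathcal O_n(1)$ bits.
- For $n=2$ we determine $V_2(K,T)$ up to universal constants for all $K$ and $T$ (Theorem 2.3).

The second result gives the price of each guarantee mentioned above.

| Regret with two actions | Necessary and sufficient menu size |
|---|---|
| $\mathcal O(T^{1/3})$ | $\Theta\bigl(T^{1/3}/\sqrt{\log T}\bigr)$ |
| $\mathcal O(\log T)$ | $\Theta\bigl(\sqrt{T/(\log T\,\log\log T)}\bigr)$ |
| $\mathcal O(1)$ | $\Theta\bigl(\sqrt T\bigr)$ |

The lower bound extends to every fixed convex body in $\mathbb R^d$ (Theorem 3.1). In particular, the $\mathcal O(\log T)$ guarantee of [1] for the ball requires $\tilde\Omega(T^{d/2})$ points.

For the lower bound, we turn an arbitrary algorithm into a convex function $\Psi(z,c)$ of the comparator and the latest cost. Its slopes in $c$ lie in the menu, and its odd part in $c$ approximates the saddle $z^\top c$. We then show that one pair of slopes can account for only a small part of this saddle. With two actions that part is a hyperbolic cross, and the area of the cross produces the logarithm.

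For the upper bounds, we first round a horizon-independent algorithm in Hellinger distance. The rounding error then enters quadratically. To gain the logarithm with two actions, we use one grid in even rounds and a slightly wider grid in odd rounds. After reflection about any comparator, the two grids nearly coincide at regular intervals. The learner lingers at these near-coincidences, and the benefit adds up as a harmonic series.

### 1.4 Further Related Work

Alternating dynamics of specific algorithms are analyzed in [5, 6, 7]. The known lower bounds on alternating regret concern particular algorithms [2] or unrestricted learners [3, 4]. In the latter case they grow with $T$ only for nonlinear losses. We are not aware of earlier work on finite menus in alternating OLO.

The failure of deterministic pure-action prediction goes back to Cover [8]. Meron and Feder [9] study prediction with finitely many states, and Park et al. [10] study alternating games with limited memory. Those works restrict what a player remembers, whereas we restrict only what she plays.

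Several ingredients of our upper bounds come from earlier work. The potential in Section 4 is a variant of the corrected potentials of [3, 4], which are concave in the direction of the next move. A similar concavity underlies [11]. Quantizing the simplex in the Fisher, or Hellinger, geometry is classical in universal coding [12]. Shifting a regularized leader in the direction $-c^{t-1}$, as we do in Section 5, is the idea behind Algorithm 4 of [1].

## 2 Preliminaries

Logarithms are natural unless a base is shown. For $p\in\Delta_n$, we write $\sqrt p$ for the vector of square roots and $\mathrm{Var}_p(g):=\min_{\theta\in\mathbb R}\sum_ip_i(g_i-\theta)^2$.

For comparison, we first record the elementary answer to **Q** in standard OLO, where the learner pays $(c^t)^\top x^t$.

**Proposition 2.1.** *For fixed $n\ge2$, the optimal standard regret over $\Delta_n$ with $K$ strategies is $\Theta(\sqrt T+TK^{-1/(n-1)})$.*

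*Proof.* For the upper bound, round Hedge to an $\ell_1$-net. The $\Omega(\sqrt T)$ bound is classical [13]. By a volume comparison, some $z\in\Delta_n$ is at $\ell_1$-distance $\Omega(K^{-1/(n-1)})$ from the menu. The costs $c^t=\mathrm{sign}(x^t-z)$ charge at least this distance in every round. ∎

This adversary fails under alternation. There $c^t$ is charged on $x^t+x^{t+1}-2z$, which may vanish even if $z$ is far from the menu. Moreover, $x^{t+1}$ is chosen after $c^t$ is known.

We now state our results formally.

**Theorem 2.2.** *Fix $n\ge2$ and let $d=n-1$. For every fixed $R\ge20\log n+4$, the least $K$ with $V_n(K,T)\le R$ is $\Theta(T^{d/2})$, with constants depending on $n$ and $R$. Moreover, for all $K,T\ge1$,*
$$V_n(K,T)=\mathcal O\bigl(\log n+TK^{-2/d}\bigr)$$
*with a universal constant, and for $n\ge3$,*
$$V_n(K,T)=\Omega_n\Bigl(\bigl(TK^{-2/d}\bigr)^{\frac{2d}{3d-1}}+TK^{-\frac4{d+1}}\Bigr).$$

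**Theorem 2.3.** *For all $K,T\ge1$, with universal constants,*
$$V_2(K,T)=\Theta\left(1+\frac{T}{K^2\log\bigl(2+\min\{K,\,T/K^2\}\bigr)}\right).$$

## 3 The Lower Bound

All our lower bounds follow from one statement.

**Theorem 3.1.** *Let $\mathcal D\subset\mathbb R^d$ be compact and convex with nonempty interior, and let the set of allowed costs contain a neighborhood of the origin. Suppose that an algorithm with a menu of size $K$ has alternating regret at most $R$ over $T$ rounds, where $R\ge1$. Put $\mu:=\min\{R,T/R\}$. Then*
$$K^2=\Omega\left(\frac{T/R}{\log(2+\mu)}\right)\ \text{ if } d=1,\qquad K^2=\Omega\left(\frac{(T/R)^d}{\mu^{(d-1)/2}}\right)\ \text{ if } d\ge2.$$
*The constants depend only on $\mathcal D$ and the set of allowed costs.*

Let $I:=[-1,1]^d$. After translating and rescaling we may assume that $3I\subseteq\mathcal D$ and that all costs in $I$ are allowed. This changes the regret bound to $\mathcal O(R)$. We use only costs in $I$. The three lemmas below are proved in Appendix A.

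The first lemma removes time from the problem. It rests on the fact that following a cost $c$ by $-c$ leaves the regret unchanged.

**Lemma 3.2.** *There are a number $\rho=\Theta(R/T)$, a set $M'\subseteq M$, and convex functions $\alpha_x:3I\to\mathbb R$ for $x\in M'$ with the following property. The jointly convex function*
$$\Psi(z,c):=\max_{x\in M'}\bigl[\alpha_x(z)+c^\top x\bigr]$$
*satisfies $|\Psi|=\mathcal O(R)$ on $3I\times I$, and*
$$f(z,c):=\Psi(z,c)-\Psi(z,-c)-2z^\top c\quad\text{satisfies}\quad|f|\le\rho. \tag{1}$$

For fixed $z$, the *cell* $W_x(z)$ is the set of $c\in I$ at which $x$ attains the maximum. The cells are convex polytopes that cover $I$ and overlap only in null sets.

Draw $(z,c)$ uniformly from $I\times I$. Almost surely there are unique $x,x'\in M'$ with $c\in W_x(z)$ and $-c\in W_{x'}(z)$. We set
$$v:=x+x'-2z=\nabla_cf(z,c).$$
The next two lemmas show that both $v$ and the cell of $x$ are typically small.

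**Lemma 3.3.** $\mathrm E\,\|v\|_2^2=\mathcal O(\rho)$.

**Lemma 3.4.** $\mathrm E\,\mathrm{diam}\,W_x(z)=\mathcal O(R/\sqrt T)$, *where the diameter is taken in $\ell_\infty$.*

*Proof of Theorem 3.1.* Let $\beta:=C\sqrt\rho$ and $\ell:=C\min\{1,R/\sqrt T\}$ for a large constant $C\ge2$. Every cell has diameter at most $2$. By Lemmas 3.3 and 3.4 and Markov's inequality, the event
$$\mathcal G:=\{\|v\|_2\le\beta\ \text{ and }\ \mathrm{diam}\,W_x(z)\le\ell\}$$
has probability at least $1/2$.

Fix a pair $(x,x')$ and a point $z$. Consider the costs $c$ for which $\mathcal G$ occurs with this pair. They form a set of diameter at most $\ell$. On this set $f(z,c)=\alpha_x(z)-\alpha_{x'}(z)+v^\top c$, so by (1) it lies in a slab of width $2\rho/\|v\|_2$. Its volume is therefore $\mathcal O(\ell^{d-1}\min\{\ell,\rho/\|v\|_2\})$.

Integrating over $z$ and summing over the at most $K^2$ pairs gives
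$$1\le\mathcal O(K^2)\int_{\|v\|_2\le\beta}\ell^{d-1}\min\Bigl\{\ell,\frac{\rho}{\|v\|_2}\Bigr\}\,dv .$$
For $d=1$ the integral is $\mathcal O(\rho\log(2+\beta\ell/\rho))$. For $d\ge2$ it is $\mathcal O(\rho(\beta\ell)^{d-1})=\mathcal O(\rho^d(\beta\ell/\rho)^{d-1})$. The theorem follows because $\rho=\Theta(R/T)$ and $\beta\ell/\rho=\Theta(\sqrt\mu)$. ∎

### 3.1 Proof of the Lower Bounds in Theorems 2.2 and 2.3

Every algorithm on $\Delta_n$ has regret $R\ge1$. Indeed, the adversary can play zero costs until round $T$, and then play $\pm(e_1-e_2)$ with the sign that makes the learner's cost nonnegative.

If we drop the last coordinate and use costs with $c_n=0$, Theorem 3.1 applies with $d=n-1$. For bounded $R$ we have $\mu\le R=\mathcal O(1)$, and hence $K=\Omega(T^{d/2})$.

Let $d\ge2$. The bound $\mu\le R$ gives $R^{(3d-1)/2}=\Omega(T^d/K^2)$. The bound $\mu\le T/R$ gives $(T/R)^{(d+1)/2}=\mathcal O(K^2)$. These are the two terms in Theorem 2.2.

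Let $d=1$. If $R\ge T/K^2$, the lower bound of Theorem 2.3 already holds. Otherwise $\mu\le T/K^2$ and $y:=T/R\ge1$. Theorem 3.1 gives
$$y=\mathcal O(K^2\log(2+y))=\mathcal O(K^2\sqrt y),$$
so that $\mu\le y=\mathcal O(K^4)$. Thus $\log(2+\mu)=\mathcal O(\log(2+\min\{K,T/K^2\}))$. Substituting this into Theorem 3.1 completes the proof. ∎

## 4 The Simplex case

Call $M\subseteq\Delta_n$ an *$\varepsilon$-net* if every $y\in\Delta_n$ has some $x\in M$ with $\|\sqrt x-\sqrt y\|_2\le\varepsilon$. Define
$$\Phi(S):=10\log\sum_ie^{S_i/10},\qquad p(S):=\nabla\Phi(S)\in\Delta_n .$$

---
**Algorithm 2** Rounding in Hellinger distance

1. **Input:** an $\varepsilon$-net $M$. Set $S^{-1}=S^0=0$.
2. For $t=1,\dots,T$:
   - Compute $y^t:=4\,p\bigl(\tfrac12(S^{t-2}+S^{t-1})\bigr)-3\,p(S^{t-2})$.
   - Play some $x^t\in M$ with $\|\sqrt{x^t}-\sqrt{y^t}\|_2\le\varepsilon$.
   - Observe $c^t$ and set $S^t:=S^{t-1}-c^t$.
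---

The analysis uses the symmetric potential
$$U(S,S'):=8\Phi\bigl(\tfrac12(S+S')\bigr)-3\Phi(S)-3\Phi(S'),\qquad U_t:=U(S^t,S^{t-1}).$$
The unrounded points $y^t$ save a variance term in each round, as we prove in Appendix B.

**Lemma 4.1.** *For every $t$ we have $y^t\in\Delta_n$ and* $(g^t)^\top y^t\le U_{t-1}-U_t-\frac1{50}\mathrm{Var}_{y^t}(g^t)$.

**Theorem 4.2.** *Algorithm 2 has alternating regret at most $20\log n+3+54\varepsilon^2T$.*

*Proof.* Fix a round and drop the superscripts. Let $\xi:=\sqrt x-\sqrt y$ and $\bar g_i:=g_i-g^\top y\in[-4,4]$. Since $x_i-y_i=2\sqrt{y_i}\,\xi_i+\xi_i^2$,
$$g^\top(x-y)=\bar g^\top(x-y)\le2\varepsilon\sqrt{\mathrm{Var}_y(g)}+4\varepsilon^2\le\tfrac1{50}\mathrm{Var}_y(g)+54\varepsilon^2 .$$
By Lemma 4.1, the learner's total cost is at most $U_0-U_T+54\varepsilon^2T$, where $U_0=20\log n$. The function $\Phi$ is $1$-Lipschitz in $\ell_\infty$ and dominates the largest coordinate. Hence
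$$U_T\ge2\Phi\bigl(\tfrac12(S^T+S^{T-1})\bigr)-3\ge\max_i\bigl(S^T_i+S^{T-1}_i\bigr)-3=-\min_i\sum_{t=1}^Tg_i^t-3 .\qquad∎$$

*Proof of the upper bounds in Theorem 2.2.* For $\varepsilon\le2$, take a maximal $\varepsilon$-separated subset of the nonnegative part of the unit sphere in $\mathbb R^n$. Squaring its coordinates gives an $\varepsilon$-net. The open balls of radius $\varepsilon/2$ around its points are disjoint and lie in the shell between the radii $1\pm\varepsilon/2$. Comparing volumes bounds its size by
$$2n(1+2/\varepsilon)^{d}\le(16/\varepsilon)^{d}.$$
For $\varepsilon>2$ a single point suffices. Now apply Theorem 4.2, with $\varepsilon^2=1/(54T)$ for the first claim and with $\varepsilon=16K^{-1/d}$ for the second. ∎

### 4.1 Menus Given by a Binary Tree

Algorithm 3 of [1] describes a strategy over $n=2^H$ actions by placing a biased coin at each internal node of a complete binary tree. Suppose that each node has a fixed set of at most $k$ admissible biases. For such menus we obtain the optimal regret at every horizon, up to logarithmic factors.

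**Corollary 4.3.** *With $k$ biases per node, chosen optimally, the minimax alternating regret is $\Omega\bigl(1+T/(k^2\log(2+k))\bigr)$ and $\mathcal O\bigl((1+T/k^2)\log n\bigr)$. The constants are universal.*

*Proof.* Costs that are constant on each of the two subtrees of the root reduce the problem to two actions and $k$ strategies. The lower bound of Theorem 2.3 then applies.

For the upper bound, use the biases $\sin^2(\pi j/(2k))$ for $j=1,\dots,k$. Given $y\in\Delta_n$, write its bias at each node as $\sin^2\theta$ with $\theta\in[0,\pi/2]$, and round $\theta$ to the nearest admissible angle. By induction on the height, the resulting strategy $x$ satisfies $\sum_i\sqrt{x_iy_i}\ge\cos^H(\pi/(2k))$. The menu is thus an $\varepsilon$-net with $\varepsilon^2=H\pi^2/(4k^2)$, and Theorem 4.2 applies. ∎

## 5 The Two-Action case

For two actions, Theorem 4.2 gives regret $\mathcal O(1+T/K^2)$. We now gain the logarithmic factor that Theorem 3.1 leaves room for.

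We identify a strategy with the probability $x\in[0,1]$ of the first action. We replace a cost vector by the scalar $(c_1-c_2)/2\in[-1,1]$, which halves the regret.

**Theorem 5.1.** *For integers $k$ and $B$ with $2\le B\le\sqrt k$, Algorithm 3 below uses a menu of size $\mathcal O(k)$ and has alternating regret $\mathcal O\bigl(B^6+T/(k^2\log B)\bigr)$.*

A piecewise linear function with slopes spaced by $h$ can follow the parabola $\kappa u^2/2$ only to accuracy of order $h^2/\kappa$. The next lemma shows that two such functions can be much closer *to each other* than that, whatever the offset between their sets of slopes. The lemmas of this section are proved in Appendix C.

**Lemma 5.2 (Vernier lemma).** *Let $B\ge2$ be an integer, let $h,\kappa>0$, and put $P:=(B+1)h$. Let $A_0$ be any translate of $h\mathbb Z$, and let $A_1$ be any translate of $(1+1/B)h\mathbb Z$. There are convex piecewise linear functions $w_0,w_1:\mathbb R\to\mathbb R$ whose right derivatives satisfy $w_i'(u)\in A_i$ and $|w_i'(u)-\kappa u|\le P$ for all $u$, and such that*
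$$\Bigl|w_0(u)-\frac{\kappa u^2}2\Bigr|\le\frac{P^2}\kappa,\qquad|w_0(u)-w_1(u)|\le\frac{2h^2}{\kappa\log B}.$$

The algorithm keeps an *anchor* $z$ fixed for $N$ rounds at a time and oscillates around it. Define
$$N:=B^3,\qquad\eta:=\frac1{128N^2},\qquad Z:=[k^{-3},1-k^{-3}],\qquad\kappa(y):=\frac{y(1-y)}4,$$
$$F_t(y):=y\sum_{\tau\le t}g^\tau+\frac{\kappa(y)}2(c^t)^2+\frac{y\log y+(1-y)\log(1-y)}\eta .$$

The grids become finer near the endpoints. For integers $1\le j\le3\log_2k$, put
$$\kappa_j:=2^{-j-4},\qquad h_j:=\min\Bigl\{\frac{\sqrt{\kappa_j}}k,\ \frac{\kappa_j}{B+1}\Bigr\},$$
and let
$$M:=\bigcup_j\Bigl\{x\in[0,1]:\ x\in h_j\mathbb Z\cup(1+1/B)h_j\mathbb Z,\ \ \min\{x,1-x\}\le2^{1-j}\Bigr\}.$$
Level $j$ contributes $\mathcal O(k2^{-j/2}+B)$ points. Hence $|M|=\mathcal O(k+B\log k)=\mathcal O(k)$.

---
**Algorithm 3** Vernier play for two actions

For each epoch start $s=0,N,2N,\dots$ with $s<T$:

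1. Set $z:=\arg\min_{y\in Z}F_s(y)$ and $\kappa:=\kappa(z)$.
2. Choose $j$ with $2^{-j-1}<\min\{z,1-z\}\le2^{-j}$, and set $h:=h_j$.
3. Take $w_0,w_1$ from Lemma 5.2 with $A_0=h\mathbb Z-z$ and $A_1=(1+1/B)h\mathbb Z+z$.
4. In rounds $t=s+1,\dots,s'$, where $s':=\min\{s+N,T\}$, play
$$x^t:=z+(-1)^t\,w'_{t\bmod2}\bigl((-1)^{t-1}c^{t-1}\bigr).$$
---

The next lemma bounds the cost of an epoch relative to its anchor. Its negative term will pay for moving the anchor.

**Lemma 5.3.** *In every epoch all played points lie in $M$, and*
$$\sum_{t=s+1}^{s'}g^tx^t\le F_{s'}(z)-F_s(z)+\frac{18B^2}{k^2}+\frac{2(s'-s)}{k^2\log B}-\frac\kappa{4N}\sum_{t=s+1}^{s'}(g^t)^2 .$$

**Lemma 5.4.** *In every epoch,*
$$F_{s'}(z)-\min_ZF_{s'}\le\frac\kappa{4N}\sum_{t=s+1}^{s'}(g^t)^2 .$$

*Proof of Theorem 5.1.* Recall that $F_s(z)=\min_ZF_s$. Adding the two lemmas and summing over the epochs gives
$$\sum_{t=1}^Tg^tx^t\le\min_ZF_T-\min_ZF_0+\frac{18B^2}{k^2}\Bigl(\frac T{B^3}+1\Bigr)+\frac{2T}{k^2\log B}.$$
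We have $\min_ZF_0\ge-1/\eta=-128B^6$. The entropy term in $F_T$ is nonpositive and $|g^t|\le2$, so
$$\min_ZF_T\le\min_{y\in[0,1]}y\sum_{t=1}^Tg^t+2k^{-3}T+1 .$$
The claim follows from $\log B\le B\le k$. ∎

### 5.1 Proof of the Upper Bound in Theorem 2.3

Let $m:=\min\{K,T/K^2\}$, and let $m_0$ be a large universal constant. If $m\le m_0$, the bound $\mathcal O(1+T/K^2)$ of Theorem 2.2 suffices.

Otherwise choose $k=\Theta(K)$ so that the menu of Theorem 5.1 has at most $K$ points, and set $B:=\lfloor m^{1/12}\rfloor$. Since $m_0$ is large, $2\le B\le\sqrt k$. The regret is then $\mathcal O(\sqrt m+T/(K^2\log m))$. Finally,
$$\sqrt m=\mathcal O\Bigl(\frac m{\log m}\Bigr)=\mathcal O\Bigl(\frac T{K^2\log m}\Bigr).\qquad∎$$

## 6 Conclusion

For a fixed number $n$ of actions, a menu of size $\Theta(T^{(n-1)/2})$ is what standard OLO needs to reach $\mathcal O(\sqrt T)$ regret. We showed that the same size is necessary and sufficient for bounded regret under alternation. With two actions we found the whole trade-off between menu size and regret, including a logarithmic gain from mismatched grids.

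**Limitations:** For $n\ge3$ and arbitrary menus, the long-run regret per round is only located between $\Omega_n(K^{-4/n})$ and $\mathcal O(K^{-2/(n-1)})$. Our counting argument does not rule out thin cells whose orientation changes with the comparator. For balls of dimension at least two we prove only a lower bound. All our lower bounds use an adversary that sees the learner's strategy and has a continuum of costs available.

## A Omitted Proofs of Section 3

### A.1 Proof of Lemma 3.2

We extend the algorithm to sequences of any length by starting a fresh copy every $T$ rounds. The regret within a block differs from the regret of its copy by a single term $(c^{t-1})^\top(x^t-z)=\mathcal O(1)$, where $t$ is the first round of the block. An unfinished block that ends with the cost $c$ can be completed by $-c,c,-c,\dots$ without changing its regret. Hence there is $\bar R=\Theta(R)$ such that, with $\rho:=\bar R/T$,
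$$\mathrm{Reg}(c^1,\dots,c^t;z)\le\bar R\,\lceil t/T\rceil\le\bar R+\rho t$$
for all $t$, all costs in $I$ and all $z\in\mathcal D$.

For $(z,c)\in3I\times I$ define
$$\Gamma(z,c):=\sup\bigl\{\mathrm{Reg}(c^1,\dots,c^t;z)-\rho t:\ t\ge1,\ c^1,\dots,c^{t-1}\in I,\ c^t=c\bigr\},$$
and let $\Psi(z,c):=\Gamma(z,c)+z^\top c$. We have $\Gamma\le\bar R$, and the choice $t=1$ shows that $\Gamma\ge-\rho-\mathcal O(1)$. Therefore $|\Psi|=\mathcal O(R)$.

A prefix $c^1,\dots,c^{t-1}$ determines $x^t$, and
$$\mathrm{Reg}(c^1,\dots,c^{t-1},c;z)-\rho t+z^\top c=\Bigl[\mathrm{Reg}(c^1,\dots,c^{t-1};z)+(c^{t-1})^\top(x^t-z)-\rho t\Bigr]+c^\top x^t .$$
The bracket is affine in $z$ and does not depend on $c$. Let $M'$ be the set of points played after some prefix. Let $\alpha_x(z)$ be the supremum of the bracket over all prefixes with $x^t=x$. Then $\alpha_x$ is convex, it is finite because $\Psi$ is bounded, and $\Psi$ has the stated form.

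Appending $-c$ to a sequence that ends with $c$ adds one round and no regret. Thus $\Gamma(z,-c)\ge\Gamma(z,c)-\rho$, and the same holds with $c$ and $-c$ exchanged. Since $f(z,c)=\Gamma(z,c)-\Gamma(z,-c)$, this proves (1). ∎

### A.2 Proof of Lemma 3.3

Fix $z$ and all coordinates of $c$ except $c_i$. Write $\phi(c_i):=f(z,c)$ for $c_i\in[-1,1]$. The function $\phi$ is a difference of two convex piecewise linear functions whose slopes are $\mathcal O(1)$, because $\mathcal D$ is bounded. So $\phi'$ is a step function whose supremum norm and total variation are both $\mathcal O(1)$.

Integration by parts and (1) give
$$\int_{-1}^1(\phi')^2=\bigl[\phi\phi'\bigr]_{-1}^1-\int_{(-1,1)}\phi\,d\phi'=\mathcal O(\rho).$$
Almost surely $\phi'(c_i)=v_i$. Averaging over the fixed variables and summing over $i$ proves the lemma. ∎

### A.3 Proof of Lemma 3.4

Let $\sigma:=1/\sqrt T\le1$. For $(z,c)\in I\times I$ define
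$$\delta_i(z,c):=\Psi(z+\sigma e_i,c)+\Psi(z-\sigma e_i,c)-2\Psi(z,c)\ge0 .$$

*Step 1: the differences $\delta_i$ are small on average.* As a function $\phi$ of $z_i\in[-3,3]$ alone, $\Psi$ is convex and bounded by $\mathcal O(R)$. It is therefore $\mathcal O(R)$-Lipschitz on $[-2,2]$. Put $D(y):=\phi(y)-\phi(y-\sigma)$. Then
$$\int_{-1}^1\delta_i\,dz_i=\int_1^{1+\sigma}D-\int_{-1}^{-1+\sigma}D=\mathcal O(R\sigma^2).$$
Hence $\mathrm E\,\delta_i=\mathcal O(R/T)$.

*Step 2: a long segment inside a cell forces some $\delta_i$ to be large.* Suppose that $c+w$ and $c-w$ lie in the same cell $W_x(z)$, so that $\Psi(z,c+w)+\Psi(z,c-w)=2\Psi(z,c)$. For $u\in\{\sigma e_i,-\sigma e_i\}$ consider
$$\Lambda:=\Psi\bigl(z+\tfrac u2,c+\tfrac w2\bigr)+\Psi\bigl(z-\tfrac u2,c-\tfrac w2\bigr)-2\Psi(z,c).$$
The point $(z\pm\frac u2,c\pm\frac w2)$ is the midpoint of $(z\pm u,c)$ and $(z,c\pm w)$. Joint convexity therefore gives $\Lambda\le\delta_i(z,c)/2$.

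For a lower bound on $\Lambda$, write $\Psi(z,c)=\Psi(z,-c)+2z^\top c+f(z,c)$ and take the same second difference of each term. The first term is jointly convex and contributes at least $0$. The second contributes exactly $u^\top w$. The third contributes at least $-4\rho$, by (1). Choosing $i$ and the sign of $u$ to maximize $u^\top w$, we obtain
$$\sigma\|w\|_\infty\le4\rho+\sum_i\delta_i(z,c). \tag{2}$$

*Step 3: integration over a cell.* Let $W$ be a nonempty cell, and let $a,b\in W$ attain its diameter. The set $W':=\frac12W+\frac14(a+b)$ is contained in $W$ and has volume $2^{-d}\mathrm{vol}(W)$. Every $c\in W'$ satisfies $c\pm\frac14(a-b)\in W$. By (2),
$$\frac\sigma4\,2^{-d}\,\mathrm{vol}(W)\,\mathrm{diam}(W)\le\int_W\Bigl(4\rho+\sum_i\delta_i(z,c)\Bigr)dc .$$
We sum over the cells, average over $z$ and use Step 1. This gives $\sigma\,\mathrm E\,\mathrm{diam}\,W_x(z)=\mathcal O(R/T)$, which is the claim. ∎

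## B Omitted Proofs of Section 4

### B.1 Proof of Lemma 4.1

We use three elementary facts:

- $g^\top\nabla^2\Phi(S)g=\frac1{10}\mathrm{Var}_{p(S)}(g)$.
- $p(S')\le e^{\|S-S'\|_\infty/5}\,p(S)$ coordinatewise.
- If $q\le\lambda q'$ coordinatewise, then $\mathrm{Var}_q(g)\le\lambda\,\mathrm{Var}_{q'}(g)$.

Write $g=g^t$ and $y=y^t$. For $\tau\in[0,1]$ let
$$a_\tau:=S^{t-2}-\tau g,\qquad m_\tau:=\tfrac12(a_\tau+S^{t-1}).$$
The vector $a_\tau-S^{t-1}$ moves linearly from $c^{t-1}$ to $-c^t$. Hence $\|a_\tau-m_\tau\|_\infty\le\frac12$ and $\|m_\tau-m_0\|_\infty\le1$.

The coordinates of $y=4p(m_0)-3p(a_0)$ sum to one, and
$$0\le(4-3e^{0.1})\,p(m_0)\le y\le(4-3e^{-0.1})\,p(m_0)\le1.3\,p(m_0).$$
In particular $y\in\Delta_n$.

Let $\phi(\tau):=U(a_\tau,S^{t-1})$. Then $\phi(1)=U_t$ and $\phi'(0)=-g^\top y$. By the symmetry of $U$, also $\phi(0)=U_{t-1}$. Moreover,
$$\phi''(\tau)=\frac{2\,\mathrm{Var}_{p(m_\tau)}(g)-3\,\mathrm{Var}_{p(a_\tau)}(g)}{10}\le-\frac{3e^{-0.1}-2}{10}\cdot\frac{e^{-0.2}}{1.3}\,\mathrm{Var}_y(g)\le-\frac{\mathrm{Var}_y(g)}{25}.$$
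Taylor's theorem gives $U_t\le U_{t-1}-g^\top y-\frac1{50}\mathrm{Var}_y(g)$. ∎

## C Omitted Proofs of Section 5

### C.1 Proof of Lemma 5.2

*Interlacing the grids.* Let $\delta:=h/B$. The two grids have steps $B\delta$ and $(B+1)\delta$, and both are invariant under translation by $P=B(B+1)\delta$. Their differences form a translate of $\delta\mathbb Z$. So there are $a\in A_0$ and $b\in A_1$ with $b-a=\theta\delta$ for some $\theta\in(0,1]$.

For $j=0,\dots,B-2$ put
$$a_j:=a+jB\delta,\qquad b_j:=b+j(B+1)\delta .$$
Then $b_j-a_j=(\theta+j)\delta$ lies strictly between $0$ and $B\delta$. Consequently
$$a_0<b_0<a_1<\dots<a_{B-2}<b_{B-2}<a_0+P .$$
Repeating this list with period $P$ gives a strictly increasing sequence $(q_m)_{m\in\mathbb Z}$ with $q_m\in A_{m\bmod2}$. Let $\Sigma$ be the sum of $1/(q_{m+1}-q_m)$ over one period. Then
$$\Sigma\ge\sum_{j=0}^{B-2}\frac1{(j+1)\delta}\ge\frac{\log B}\delta,\qquad\text{so}\qquad r:=\frac P{\kappa\Sigma}\le\frac{2h^2}{\kappa\log B}.$$

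*Defining the functions.* Tile $\mathbb R$ by consecutive intervals $J_m$, closed on the left and open on the right, where $J_m$ has length $r/(q_{m+1}-q_m)$. On $J_m$, let $w_i'$ be whichever of $q_m$ and $q_{m+1}$ has index congruent to $i$ modulo $2$. Each $w_i'$ is nondecreasing and takes values in $A_i$.

The difference $w_1'-w_0'$ is constant on $J_m$, and its integral over $J_m$ is $(-1)^mr$. We make $w_0$ and $w_1$ agree at the left end of $J_0$. Then $0\le w_1-w_0\le r$ everywhere.

*Comparing with the parabola.* The intervals of one period have total length $r\Sigma=P/\kappa$. So $\zeta_i(u):=w_i'(u)-\kappa u$ has period $P/\kappa$. Over any interval of length at most $P/\kappa$, both $w_i'$ and $\kappa u$ increase by an amount in $[0,P]$. Hence the oscillation of $\zeta_i$ is at most $P$.

The functions $\zeta_0$ and $\zeta_1$ have the same mean, because $w_1-w_0$ is bounded. We translate the tiling so that this mean is zero, which gives $|\zeta_i|\le P$. Finally, we add a common constant to $w_0$ and $w_1$ so that $w_0(0)=0$. Full periods of $\zeta_0$ integrate to zero, so
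$$\Bigl|w_0(u)-\frac{\kappa u^2}2\Bigr|=\Bigl|\int_0^u\zeta_0\Bigr|\le\frac{P^2}\kappa .\qquad∎$$

### C.2 Proof of Lemma 5.3

Put $u^t:=(-1)^tc^t$ and $a^t:=w'_{t\bmod2}(u^{t-1})$.

*Feasibility.* Let $\nu:=\min\{z,1-z\}\ge k^{-3}$. The index $j$ chosen by the algorithm satisfies $1\le j\le3\log_2k$, and
$$\kappa_j\le\nu/8\le\kappa\le\nu/4 .$$
By the definition of $h_j$, we have $P\le\kappa$ and $h^2\le\kappa/k^2$. Lemma 5.2 gives $|x^t-z|=|a^t|\le\kappa+P\le\nu/2$. So $x^t\in[0,1]$ and $\min\{x^t,1-x^t\}\le2^{1-j}$. By the choice of $A_0$ and $A_1$, the point $x^t$ lies in $h\mathbb Z$ for even $t$ and in $(1+1/B)h\mathbb Z$ for odd $t$. Hence $x^t\in M$.

*Cost.* Let $r:=2/(k^2\log B)$ and $E:=3B^2/k^2$. Since $B\ge2$,
$$\frac{P^2}\kappa+r\le\frac{(B+1)^2+3}{k^2}\le E .$$
Lemma 5.2 then gives $|w_0-w_1|\le r$ and $|w_i(u)-\kappa u^2/2|\le E$ for $i=0,1$.

Let $i=t\bmod2$. Since $u^t-u^{t-1}=(-1)^tg^t$,
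$$g^t(x^t-z)=a^t(u^t-u^{t-1})=w_i(u^t)-w_i(u^{t-1})-D_t\le w_i(u^t)-w_{1-i}(u^{t-1})+r-D_t, \tag{3}$$
where
$$D_t:=\int_{u^{t-1}}^{u^t}\bigl(w_i'(u)-w_i'(u^{t-1})\bigr)\,du .$$
Convexity gives $D_t\ge0$. The bound $|w_i'(u)-\kappa u|\le P$ gives
$$D_t\ge\frac\kappa2(g^t)^2-2P|g^t|\ge\frac\kappa4(g^t)^2-\frac{4P^2}\kappa .$$
Combining the two,
$$D_t\ge\frac{D_t}N\ge\frac\kappa{4N}(g^t)^2-\frac{4E}N .$$

We sum (3) over the epoch, which has at most $N$ rounds. The $w$-terms telescope, and we obtain
$$\sum_{t=s+1}^{s'}g^t(x^t-z)\le\frac\kappa2\bigl((c^{s'})^2-(c^s)^2\bigr)+6E+(s'-s)r-\frac\kappa{4N}\sum_{t=s+1}^{s'}(g^t)^2 .$$
This is the claim, because
$$F_{s'}(z)-F_s(z)=z\sum_{t=s+1}^{s'}g^t+\frac\kappa2\bigl((c^{s'})^2-(c^s)^2\bigr).\qquad∎$$

### C.3 Proof of Lemma 5.4

All sums below run over $t=s+1,\dots,s'$. We have $|\kappa'(y)|\le\frac14$ and $|(c^t)^2-(c^{t-1})^2|\le2|g^t|$. So $F_{s'}-F_s$ is $L$-Lipschitz on $Z$, where
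$$L:=2\sum|g^t|\le4N .$$

Fix $y\in Z$ and let $\lambda:=|y-z|$. Every $\xi$ between $y$ and $z$ satisfies $\xi(1-\xi)\le4\kappa+\lambda$. Therefore
$$F_s''(\xi)\ge\frac1{\eta\,\xi(1-\xi)}-\frac14\ge\frac1{2\eta\,\xi(1-\xi)}\ge\frac1{2\eta(4\kappa+\lambda)} .$$
Since $z$ minimizes $F_s$ on $Z$, we have $F_s'(z)(y-z)\ge0$. Taylor's theorem now gives
$$F_{s'}(z)-F_{s'}(y)\le L\lambda-\frac{\lambda^2}{4\eta(4\kappa+\lambda)} .$$

If $\lambda\ge4\kappa$, the right side is at most $L\lambda-\lambda/(8\eta)$. This is nonpositive, because $8\eta L\le1$.

If $\lambda<4\kappa$, the Cauchy–Schwarz inequality shows that the right side is at most
$$L\lambda-\frac{\lambda^2}{32\eta\kappa}\le8\eta\kappa L^2\le32\eta\kappa N\sum(g^t)^2=\frac\kappa{4N}\sum(g^t)^2 .\qquad∎$$
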